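# Convergence of Alternating Direction Lagrangian Methods Without Constraint Qualifications or Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for the Alternating Direction Method of Multipliers (ADMM) on nonconvex problems usually assume that the multipliers behave well, or impose a regularity condition that forces them to. This paper shows that neither is needed when the penalty parameter grows linearly. The problems considered have nonconvex objectives, compact convex constraints on both blocks, and semialgebraic, subanalytic or similarly tame data. From every initialization, the whole primal sequence converges to a feasible stationary point, even if the problem has no Lagrange multiplier. The result covers the full multiplier step, the Alternating Direction Penalty Method (ADPM), and every damping rule between them. Linear growth is sharp: among the schedules $\rho(t)\sim t^a$ with $a>0$, only $a=1$ gives this guarantee. Under a relative interior condition, the multipliers are also shown to be bounded and to accumulate only at Lagrange multipliers.

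**Index Terms.** Nonconvex optimization, ADMM, penalty methods, constraint qualifications, Łojasiewicz inequality.

## I. Introduction

Large optimization problems over networks often consist of two groups of variables tied together by a linear constraint. Alternating direction methods use this structure by minimizing an augmented Lagrangian over one group at a time. When the objective is nonconvex and both groups are constrained, the main obstacle to their analysis is the multiplier sequence, which can oscillate or diverge.

Magnússon, Weeraddana, Rabbat and Fischione [1] gave some of the first results in this setting. Their conclusions about optimality are conditional: they assume that the multipliers converge (for ADMM) or that the primal iterates converge (for ADPM). This paper identifies a penalty schedule for which convergence of the iterates can be proved from assumptions on the problem data alone.

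### A. Related Literature

With a fixed penalty, convergence of nonconvex ADMM was established in [3]–[5] when one block is smooth and unconstrained and the matrices satisfy a range condition. Constraints on all blocks have been handled by modifying the algorithm. Zhang and Luo [6] add a smoothing step for box constraints. The methods in [7], [8] damp or skip multiplier updates and obtain complexity bounds under a Slater-type condition. Yuan [9] combines a growing penalty with smoothing, and requires a Lipschitz last block with a surjective matrix.

The closest result for the unmodified updates is due to Lin, Yang, Chen and Ma [10]. They prove convergence with a large fixed penalty and two nonsmooth blocks. Their key hypothesis is a primal–dual error bound, called graph subtransversality, at every Karush–Kuhn–Tucker (KKT) point. They also show that convergence can fail if this bound is weakened to a Hölder bound.

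In all these works the hypotheses control the multipliers. When no multiplier exists, the behavior of ADMM is delicate even for convex problems [11]. To our knowledge, convergence of the iterates of nonconvex ADMM in that regime has not been established.

Several ingredients below come from earlier work.

- Inequality (7) is the classical estimate for convex ADMM [2] with a remainder added, and (19) adapts the residual monotonicity of [20].
- The use of a Moreau envelope as a potential follows Davis and Drusvyatskiy [13].
- The Łojasiewicz argument follows [15], and its use with errors and time windows follows Tadić [14].
- Building convex data around a prescribed orbit is in the spirit of Bolte and Pauwels [16].

Steps of order $1/t$ also appear in the convergence theorem of Lai and Song [12] for the subgradient method.

### B. Notation and Definitions

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a convex set $\mathcal X$, we write $\iota_{\mathcal X}$, $N_{\mathcal X}$ and $\operatorname{ri}\mathcal X$ for its indicator function, normal cone and relative interior. The letters $K$ and $\kappa$ denote positive constants that do not depend on the iteration index and may change between lines.

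Let $f=f_0+f_1$, where $f_0$ is continuously differentiable and $f_1$ is convex and continuous on a closed convex set $\mathcal X$. We put
$$\partial f(x)=\nabla f_0(x)+\partial(f_1+\iota_{\mathcal X})(x).$$
This is the limiting subdifferential of $f+\iota_{\mathcal X}$.

**Definition 1 (Stationarity).** A point $x^\star\in\mathcal X$ is *stationary* for $f$ on $\mathcal X$ if $0\in\partial f(x^\star)$, that is,
$$\langle\nabla f_0(x^\star),x-x^\star\rangle+f_1(x)-f_1(x^\star)\ge0\quad\text{for all }x\in\mathcal X .$$

Every local minimizer is stationary. Suppose that $f_1=0$ and that $\mathcal X$ is described by smooth constraints satisfying a constraint qualification at $x^\star$. Then stationarity gives the first order necessary (FON) conditions of [1, Definition 1].

**Definition 2 (Tame data).** A finite collection of sets and functions is *tame* if it is definable in one polynomially bounded o-minimal structure on the real field [17].

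Semialgebraic data and globally subanalytic data are tame. So are data definable from restricted analytic functions and real powers [19]. We use two standard facts.

**(F1)** [17] Let $\phi,\psi$ be continuous tame functions on a compact set, with $\psi=0$ wherever $\phi=0$. Then $|\psi|\le K|\phi|^\alpha$ for some $\alpha\in(0,1)$.

**(F2)** [18] Let $f$ be as above and tame, let $\mathcal X$ be compact, and let $f^\star\in\mathbb R$. There is $\beta\in(1/2,1)$ such that $|f(x)-f^\star|^\beta\le K\|w\|$ whenever $w\in\partial f(x)$ and $|f(x)-f^\star|$ is small enough.

In (F2), the desingularizing function of [18] can be taken to be a power because the structure is polynomially bounded.

## II. Problem Statement, Background, and Contribution

### A. Problem Statement

We study the problem
$$
\begin{aligned}
&\text{minimize}&&f(x)+g(z)\\
&\text{subject to}&&x\in\mathcal X,\quad z\in\mathcal Z,\quad Ax+Bz=c,
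\end{aligned}\tag{1}
$$
and assume that it is feasible. A *stationary point of (1)* is a stationary point of the objective on the feasible set.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal Z$ are convex and compact, and $A$ and $B$ have full column rank. Moreover, $f=f_0+f_1$ and $g=g_0+g_1$, where $f_0,g_0$ are continuously differentiable and $f_1,g_1$ are convex and continuous on $\mathcal X,\mathcal Z$.

**Assumption 2.** The data $\mathcal X,\mathcal Z,f_0,f_1,g_0,g_1$ are tame.

For $f_1=g_1=0$, Assumption 1 is the hypothesis on the problem in [1, Proposition 2], without its Slater condition. It also admits all continuous weakly convex objectives. Gradients need not be Lipschitz, and Lagrange multipliers need not exist.

**Example 1.** Let $\mathcal X=\{x\in\mathbb R^2: x_1^2\le x_2\le1\}$, $\mathcal Z=[-1,1]\times\{0\}$, $f(x)=x_1$ and $g=0$, with the constraint $x=z$. The origin is the only feasible point. Both normal cones there are vertical, whereas $\nabla f=(1,0)$. Hence there is no KKT point, and no theorem that concludes convergence to one can apply.

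### B. Alternating Direction Lagrangian Methods

The augmented Lagrangian of (1) is
$$\mathcal L_\rho(x,z,y)=f(x)+g(z)+\langle y,Ax+Bz-c\rangle+\tfrac\rho2\|Ax+Bz-c\|^2 .$$
Both methods in [1] minimize it first in $x$ and then in $z$. ADPM lets $\rho\to\infty$ and keeps $y$ bounded. ADMM fixes $\rho$ and takes a full multiplier step. The three main statements of [1] are as follows.

1. For a class of unconstrained problems, if ADPM with $y=0$ and $\sum_t1/\rho(t)=\infty$ converges, then its limit satisfies the FON conditions.
2. For compact convex sets, ADPM with a geometrically growing penalty is asymptotically feasible.
3. If the multipliers of ADMM converge, then regular limit points satisfy the FON conditions.

The experiments of [1] also include the full multiplier step with $\rho(t)=t$, under the name ADPM-y. No convergence theorem is given there for this variant.

### C. Contribution and Structure of the Paper

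Section III-B contains the main result, Proposition 1. With a linearly growing penalty, the whole primal sequence converges to a stationary point of (1). Nothing is assumed about the convergence of the iterates, the existence or size of the multipliers, or the size of the initial penalty. This holds for ADPM with $y=0$, for the full multiplier step, and for all rules between them.

The proof rests on one observation. Increasing $\rho$ shrinks the scaled multiplier $y/\rho$, and linear growth shrinks it fast enough to force $y/\rho\to0$ at a polynomial rate. The unscaled multiplier may still diverge.

Section III-C shows that, under a relative interior condition, the multipliers are bounded and all primal–dual limit points are KKT points. Section IV shows that the main result fails for every other positive power of $t$. Section V applies it to the localization problem of [1].

The results concern growing penalties and convex sets. Both restrictions have a reason: a fixed penalty can fail [10], and nonconvex sets can trap the method at an infeasible point [1, Example 4]. Under its stronger regularity assumption, [10] gives complexity bounds and allows prox-regular sets, which we do not.

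## III. Alternating Direction Methods with a Linearly Growing Penalty

### A. Algorithm Description

---

**Algorithm 1**

1. **Initialization:** Choose any $z(0)$ and $y(0)$, and set $t=0$.
2. **$x$-update:** Let $x(t+1)$ be a local or global minimizer of $\mathcal L_{\rho(t)}(\cdot,z(t),y(t))$ on $\mathcal X$.
3. **$z$-update:** Let $z(t+1)$ be a local or global minimizer of $\mathcal L_{\rho(t)}(x(t+1),\cdot,y(t))$ on $\mathcal Z$.
4. **$y$-update:** Choose any $\theta(t)\in[0,1]$ and set
$$y(t+1)=\theta(t)\big[y(t)+\rho(t)(Ax(t+1)+Bz(t+1)-c)\big].$$
5. Increase $t$ by one and return to step 2.

---

The choice $\theta\equiv1$ is ADMM with a varying penalty. The choice $\theta\equiv0$ is ADPM with zero multipliers. Restarting the multiplier, or projecting it onto a ball centered at the origin, is also allowed.

**Assumption 3.** The penalties are positive and satisfy:

a. $\sigma_1/t\le\rho(t+1)/\rho(t)-1\le\sigma_2/t$ for some $\sigma_1,\sigma_2>0$ and all large $t$;

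b. $\rho(t)=t^{1+o(1)}$;

c. $\sum_t1/\rho(t)=\infty$.

The main example is $\rho(t)=\rho_0+\sigma t$ with arbitrary $\rho_0,\sigma>0$.

### B. Algorithm Properties: Primal Convergence

**Proposition 1.** *Suppose Assumptions 1–3 hold. Then, for every run of Algorithm 1, the sequence $(x(t),z(t))$ converges to a stationary point of (1).*

We first simplify the problem. The maps $x\mapsto Ax$ and $z\mapsto c-Bz$ are affine and injective. Taking their values as the new variables preserves the assumptions, the algorithm and stationarity. We may therefore assume that the coupling constraint is $x-z=0$.

Put $\mathcal C=\mathcal X\cap\mathcal Z$, and let $F=f+g$ on $\mathcal C$. In the proofs the iteration index is a subscript, and all estimates are for sufficiently large $t$. Define
$$
r_t=x_{t+1}-z_{t+1},\qquad d_t=z_{t+1}-z_t,\qquad p_t=x_{t+1}-z_t=r_t+d_t,
$$
$$
u_t=y_t/\rho_t,\qquad \tilde u_t=u_t+r_t .
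$$
Let $\pi_t$ be the projection of $z_t$ onto $\mathcal C$. Then $\|\pi_t-v\|\le\|z_t-v\|$ for every $v\in\mathcal C$. Steps 2–4 give
$$
-\rho_t(\tilde u_t+d_t)\in\partial f(x_{t+1}),\qquad \rho_t\tilde u_t\in\partial g(z_{t+1}),\tag{2}
$$
$$
\|u_{t+1}\|\le(\rho_t/\rho_{t+1})\|\tilde u_t\|.\tag{3}
$$

**Lemma 1.** *There are $\alpha\in(0,1)$ and $L>0$ such that, for all $x,x'\in\mathcal X$, $z\in\mathcal Z$ and $w\in\partial f(x)$,*
$$|f(x')-f(x)|\le L\|x'-x\|^\alpha,\tag{4}$$
$$f(x')\ge f(x)+\langle w,x'-x\rangle-L\|x'-x\|^{1+\alpha},\tag{5}$$
$$\operatorname{dist}(z,\mathcal C)\le L\|x-z\|^\alpha.\tag{6}$$
*The analogues of (4) and (5) hold for $g$ on $\mathcal Z$.*

*Proof.* By (F1) on $\mathcal X\times\mathcal X$, both $f$ and $\nabla f_0$ are Hölder continuous on $\mathcal X$. This gives (4), and together with the convexity of $f_1$ it gives (5). The same argument applies to $g$. Inequality (6) is (F1) on $\mathcal X\times\mathcal Z$. Since the sets are bounded, the smallest of the exponents works in all the inequalities. ∎

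The next lemma compares the iterates with an arbitrary feasible point. It needs no multiplier at that point.

**Lemma 2.** *For all $v\in\mathcal C$,*
$$
\begin{aligned}
&\|z_{t+1}-v\|^2+\|\tilde u_t\|^2+\|p_t\|^2\le\|z_t-v\|^2+\|u_t\|^2\\
&\quad+\frac2{\rho_t}\Big[F(v)-f(x_{t+1})-g(z_{t+1})+L\|x_{t+1}-v\|^{1+\alpha}+L\|z_{t+1}-v\|^{1+\alpha}\Big].
\end{aligned}\tag{7}
$$
*Moreover, with $\varepsilon_0=\alpha^2/4$, for all large $t$ and all $v\in\mathcal C$,*
$$
\begin{aligned}
&\|z_{t+1}-v\|^2+\|\tilde u_t\|^2+\tfrac12\|p_t\|^2\le\|z_t-v\|^2+\|u_t\|^2\\
&\quad+\frac2{\rho_t}\Big[F(v)-F(\pi_t)+2L\|\pi_t-v\|^{1+\alpha}\Big]+t^{-1-\varepsilon_0}.
\end{aligned}\tag{8}
$$

*Proof.* Apply (5) to the two inclusions in (2), with comparison point $v$, and add. The bracket in (7) is then at least
$$\rho_t\big(\langle\tilde u_t,r_t\rangle+\langle d_t,x_{t+1}-v\rangle\big).$$
Inequality (7) follows from the identities
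$$
\begin{aligned}
2\langle\tilde u_t,r_t\rangle&=\|\tilde u_t\|^2-\|u_t\|^2+\|r_t\|^2,\\
2\langle d_t,x_{t+1}-v\rangle&=\|z_{t+1}-v\|^2-\|z_t-v\|^2+\|d_t\|^2+2\langle d_t,r_t\rangle .
\end{aligned}
$$

We next bound $r_t$ and $d_t$. By (5) and compactness, $\langle w,z'-z\rangle\le K$ for all $z,z'\in\mathcal Z$ and $w\in\partial g(z)$. For $t\ge1$ we have $y_t\in\theta_{t-1}\partial g(z_t)$, so $\langle y_t,d_t\rangle\le K$. By (2), also $\langle\rho_t\tilde u_t,d_t\rangle\ge-K$. Subtracting gives $\langle r_t,d_t\rangle\ge-K/\rho_t$, and hence
$$
\|r_t\|+\|d_t\|\le K\Delta_t,\qquad\text{where }\Delta_t=\|p_t\|+\rho_t^{-1/2}.\tag{9}
$$

The sequence $\Delta_t$ is bounded. By (6) and (9), the points $z_t$, $x_{t+1}$ and $z_{t+1}$ all lie within $K\Delta_t^\alpha$ of $\pi_t$. By (4), replacing $x_{t+1}$ and $z_{t+1}$ by $\pi_t$ changes the bracket in (7) by at most $K\Delta_t^{\alpha^2}$, uniformly in $v$.

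Let $\lambda_t=t^{-1+o(1)}$ be any positive sequence. Young's inequality gives
$$
K\lambda_t\Delta_t^{\alpha^2}\le\tfrac12\|p_t\|^2+K'\lambda_t^{2/(2-\alpha^2)}+K\lambda_t\rho_t^{-\alpha^2/2}
\le\tfrac12\|p_t\|^2+t^{-1-\varepsilon_0}.\tag{10}
$$
The last step uses $2/(2-\alpha^2)\ge1+\alpha^2/2$ and Assumption 3b. Taking $\lambda_t=1/\rho_t$ proves (8). ∎

The growth of the penalty now controls the scaled multiplier.

**Lemma 3.** *Let $D_t=\operatorname{dist}(z_t,\mathcal C)^2+\|u_t\|^2$. There is $\varepsilon\in(0,\varepsilon_0)$ such that $D_t+\|p_t\|^2\le Kt^{-\varepsilon}$.*

*Proof.* By (3) and Assumption 3a, $\|u_{t+1}\|^2\le(1-2\kappa/t)\|\tilde u_t\|^2$ for some $\kappa>0$. Thus (8) with $v=\pi_t$ gives
$$
D_{t+1}\le D_t-\frac{2\kappa}t\|\tilde u_t\|^2-\tfrac12\|p_t\|^2+t^{-1-\varepsilon_0}.\tag{11}
$$
Since $u_t=\tilde u_t-r_t$, inequalities (6) and (9) give $D_t\le2\|\tilde u_t\|^2+K\Delta_t^{\alpha^2}$. Insert this into (11) and use (10) with $\lambda_t=1/t$:
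$$D_{t+1}\le(1-\kappa/t)D_t+2t^{-1-\varepsilon_0}.$$
Choose $0<\varepsilon<\min\{\kappa,\varepsilon_0\}$. If $D_t\le Kt^{-\varepsilon}$ and $K(\kappa-\varepsilon)\ge2$, then
$$D_{t+1}\le Kt^{-\varepsilon}(1-\varepsilon/t)\le K(t+1)^{-\varepsilon}.$$
Induction proves the bound on $D_t$. The bound on $p_t$ then follows from (11). ∎

We measure progress by a Moreau envelope of $F$ on the feasible set. Its parameter grows slowly, which compensates for the lack of Lipschitz gradients. Define
$$
\mu_t=t^{\varepsilon/4},\qquad v_t\in\operatorname*{argmin}_{v\in\mathcal C}\Big\{F(v)+\frac{\mu_t}2\|v-z_t\|^2\Big\},
$$
$$
s_t=\|z_t-v_t\|,\qquad E_t=\mu_ts_t+\mu_t^{-\alpha}.
$$
Then $\mu_t(z_t-v_t)\in\partial F(v_t)$, and this subgradient has norm at most $E_t$.

Lemma 3 gives $D_t\le K\mu_t^{-4}$. Since $\varepsilon<\varepsilon_0$, we also have $t^{-1-\varepsilon_0}\le\mu_t^{-4}/\rho_t$. Hence (3) and (8) imply, for all $v\in\mathcal C$,
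$$
\begin{aligned}
\|z_{t+1}-v\|^2+\|u_{t+1}\|^2\le{}&\|z_t-v\|^2+\|u_t\|^2\\
&+\frac2{\rho_t}\Big[F(v)-F(\pi_t)+2L\|z_t-v\|^{1+\alpha}+\mu_t^{-4}\Big].
\end{aligned}\tag{12}
$$
Because $(1+\alpha)/(1-\alpha)\ge1+2\alpha$, Young's inequality also gives
$$
2Ls^{1+\alpha}\le\tfrac14\mu s^2+K\mu^{-1-2\alpha}\qquad(s\ge0,\ \mu\ge1).\tag{13}
$$

**Lemma 4.** *We have $s_t\to0$ and $\sum_tE_t/\rho_t<\infty$.*

*Proof.* Comparing $v_t$ with $\pi_t$ in the definition of $v_t$ gives
$$
F(v_t)-F(\pi_t)\le\frac{\mu_t}2(D_t-s_t^2).\tag{14}
$$
Since $F$ is bounded and $\mu_tD_t\to0$, this shows $s_t\to0$. As $\|\pi_t-v_t\|\le s_t$, it follows that $F(v_t)-F(\pi_t)\to0$. A second use of (14) gives $\mu_ts_t^2\to0$.

Consider the potential
$$V_t=F(v_t)+\frac{\mu_t}2\big(s_t^2+\|u_t\|^2\big).$$
The minimality of $v_{t+1}$ gives
$$V_{t+1}\le F(v_t)+\frac{\mu_{t+1}}2\big(\|z_{t+1}-v_t\|^2+\|u_{t+1}\|^2\big).$$
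By (13) and (14), the bracket in (12) at $v=v_t$ is at most $-\mu_ts_t^2/4+K\mu_t^{-1-2\alpha}$. Therefore
$$
V_{t+1}\le V_t+\frac{\mu_{t+1}-\mu_t}2\big(s_t^2+\|u_t\|^2\big)-\frac{\mu_t^2s_t^2}{4\rho_t}+\frac{K\mu_t^{-2\alpha}}{\rho_t}.
$$
By Assumption 3b, $\mu_{t+1}-\mu_t\le\mu_t/t\le\mu_t^2/(4\rho_t)$. Using also $\|u_t\|^2\le K\mu_t^{-4}$, we find a constant $K_1$ such that
$$
V_{t+1}\le V_t-\frac{E_t^2}{16\rho_t}+\frac{K_1\mu_t^{-2\alpha}}{\rho_t}.
$$

Let $S_t=K_1\sum_{k\ge t}\mu_k^{-2\alpha}/\rho_k$. By Assumption 3b, this series converges and $S_t\le\mu_t^{-2\alpha}t^{o(1)}$. The sequence $U_t=V_t+S_t$ is bounded below and satisfies
$$
U_t-U_{t+1}\ge\frac{E_t^2}{16\rho_t}>0.\tag{15}
$$
It therefore decreases to a limit $F^\star$. Since $U_t-F(v_t)\to0$, also $F(v_t)\to F^\star$.

Let $\beta\in(1/2,1)$ be given by (F2) for $F$ on $\mathcal C$ at the level $F^\star$. We have
$$0<U_t-F^\star\le|F(v_t)-F^\star|+\mu_ts_t^2+K\mu_t^{-3}+S_t .$$
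The $\beta$-th power of each term on the right is at most $KE_t$:

- For the first term, this is (F2).
- For the second, $\mu_ts_t^2\le1$ gives $(\mu_ts_t^2)^\beta\le\mu_t^{1/2}s_t\le E_t$.
- For the last two, $2\beta>1$ gives the bound $K\mu_t^{-\alpha}$.

Hence $(U_t-F^\star)^\beta\le KE_t$. By concavity and (15),
$$
(U_t-F^\star)^{1-\beta}-(U_{t+1}-F^\star)^{1-\beta}\ge(1-\beta)\frac{U_t-U_{t+1}}{(U_t-F^\star)^\beta}\ge\kappa\frac{E_t}{\rho_t}.
$$
Summing over $t$ completes the proof. ∎

Lemma 4 does not bound the individual steps, since the iterates may oscillate. We bound the displacement over a long window instead.

**Lemma 5.** *For large $t$ and $t\le k\le t+3\rho_t/\mu_t$, we have $\|z_k-z_t\|\le KE_t/\mu_t$.*

*Proof.* Fix $t$, and put
$$e=E_t/\mu_t=s_t+\mu_t^{-1-\alpha},\qquad W_k=\|z_k-v_t\|^2+\|u_k\|^2 .$$
Then $W_t\le s_t^2+K\mu_t^{-4}\le Ke^2$. The minimality of $v_t$ gives
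$$F(v_t)-F(\pi_k)\le\frac{\mu_t}2\|\pi_k-z_t\|^2\le\mu_t(W_k+s_t^2).$$
Apply (12) at time $k$ with $v=v_t$, and (13) with $\mu=\mu_t$. Since $\rho_k\ge\rho_t$ and $\mu_k\ge\mu_t$, we obtain
$$W_{k+1}+e^2\le(1+K\mu_t/\rho_t)(W_k+e^2).$$
The window has at most $3\rho_t/\mu_t$ steps, so $W_k\le Ke^2$ throughout it. Finally, $\|z_k-z_t\|\le W_k^{1/2}+s_t\le Ke$. ∎

*Proof of Proposition 1.* Choose $T_0$ large and set $T_{j+1}=T_j+\lceil\rho_{T_j}/\mu_{T_j}\rceil$. By Assumption 3b, the ratio $\rho_t/\mu_t$ tends to infinity and is $o(t)$. By Assumption 3a, both $\rho_t$ and $\mu_t$ therefore vary by a factor $1+o(1)$ on $[T_j,T_{j+2}]$.

Let $t_j$ minimize $E_t$ over $T_j\le t<T_{j+1}$. For large $j$ we have $t_{j+1}-t_j\le3\rho_{t_j}/\mu_{t_j}$. Lemma 5 then gives
$$
\max_{t_j\le k\le t_{j+1}}\|z_k-z_{t_j}\|\le K\frac{E_{t_j}}{\mu_{t_j}}\le K\sum_{t=T_j}^{T_{j+1}-1}\frac{E_t}{\rho_t}.
$$
By Lemma 4, the right side is summable over $j$. Hence $z_t$ is a Cauchy sequence, with limit $z^\star$. Lemma 3 shows that $z^\star\in\mathcal C$ and $x_t\to z^\star$. Lemma 4 shows that $v_t\to z^\star$.

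By Assumption 3c and Lemma 4, $E_t\to0$ along a subsequence. Along it, the subgradients $\mu_t(z_t-v_t)\in\partial F(v_t)$ tend to zero. The graph of $\partial F$ is closed, because $\partial F$ is the sum of a continuous map and the subdifferential of a closed convex function. Therefore $0\in\partial F(z^\star)$. ∎

**Remark 1 (Unbounded sets).** Compactness can be replaced by closedness if the primal sequence $(x(t),z(t))$ is bounded. Intersect $\mathcal X$ and $\mathcal Z$ with closed balls whose interiors contain a feasible point and the closure of the iterates. The run is then a run for the restricted problem. Its limit is stationary for (1), because stationarity is a local property. No bound on $y(t)$ is needed.

### C. Algorithm Properties: Multipliers

Example 1 shows that Proposition 1 cannot assert convergence to a KKT point. Under a standard constraint qualification, the full multiplier step does recover Lagrange multipliers. The next result has the form of [1, Proposition 3], without the hypothesis that $y(t)$ converges. It does not require tameness.

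**Proposition 2.** *Suppose Assumption 1 holds with $f_1=g_1=0$, the gradients are Lipschitz on $\mathcal X$ and $\mathcal Z$, and $c\in\operatorname{ri}(A\mathcal X+B\mathcal Z)$. Let $\theta\equiv1$ and $\rho(t)=\rho_0+\sigma t$ with $\rho_0,\sigma>0$. Then $y(t)$ is bounded, and every limit point $(\bar x,\bar z,\bar y)$ of the iterates satisfies*
$$
A\bar x+B\bar z=c,\qquad-\nabla f(\bar x)-A^{\mathsf T}\bar y\in N_{\mathcal X}(\bar x),\qquad-\nabla g(\bar z)-B^{\mathsf T}\bar y\in N_{\mathcal Z}(\bar z).
$$

*Proof.* We use the same reduction and notation. Inequalities (4), (5) and (7) now hold with $\alpha=1$.

*1) Boundedness.* Let $\mathcal S=\operatorname{span}(\mathcal X-\mathcal Z)$. The component of $y_t$ orthogonal to $\mathcal S$ is constant, and it affects neither the primal updates nor the conclusion. We may thus assume $y_t\in\mathcal S$.

By hypothesis, $\mathcal X-\mathcal Z$ contains the closed ball of some radius $\gamma>0$ in $\mathcal S$. Given $x\in\mathcal X$ and $z\in\mathcal Z$ with $e=x-z\ne0$, choose $x'\in\mathcal X$ and $z'\in\mathcal Z$ with $x'-z'=-\gamma e/\|e\|$. For $\lambda=\|e\|/(\gamma+\|e\|)$, the point $(1-\lambda)z+\lambda z'$ lies in $\mathcal C$. So (6) also holds with $\alpha=1$.

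Since $y_t\in\partial g(z_t)$ for $t\ge1$, inequality (5) gives
$$
\rho_t\langle r_t,d_t\rangle=\langle y_{t+1}-y_t,d_t\rangle\ge-2L\|d_t\|^2.\tag{16}
$$
Hence $\|r_t\|+\|d_t\|\le K\|p_t\|$. Now (7) with $v=\pi_t$ yields
$$
D_{t+1}\le D_t-\|p_t\|^2+K\|p_t\|/t\le D_t-\tfrac12\|p_t\|^2+Kt^{-2}.\tag{17}
$$
In particular, $u_t$ and $\tilde u_t$ are bounded.

If $\tilde u_t\ne0$, choose $x'\in\mathcal X$ and $z'\in\mathcal Z$ with $x'-z'=-\gamma\tilde u_t/\|\tilde u_t\|$. Apply (5) to (2) with these comparison points and add:
$$
\gamma\|\tilde u_t\|\le K/\rho_t-\langle\tilde u_t,r_t\rangle+K\|d_t\|\le K\big(t^{-1}+\|p_t\|\big).\tag{18}
$$
Thus $D_t\le K(\|p_t\|^2+t^{-2})$, and (17) gives $D_{t+1}\le(1-\kappa)D_t+Kt^{-2}$. It follows that $D_t=O(t^{-2})$ and, by (17), that $\|p_t\|=O(1/t)$. Both $y_t$ and $P_t=\rho_tp_t$ are therefore bounded.

*2) Slow variation of $P_t$.* By (2), $-(y_t+P_t)\in\partial f(x_{t+1})$. Apply (5) at $x_{t+1}$ and at $x_{t+2}$, each with the other as comparison point. Adding gives
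$$\langle P_{t+1}-\rho_td_t,\ p_{t+1}-r_t\rangle\le Kt^{-2}.$$
Multiply by $\rho_t$, and use (16) and $\rho_tp_{t+1}=P_{t+1}+O(1/t)$. This gives $\langle P_{t+1},P_{t+1}-P_t\rangle\le K/t$, that is,
$$
\|P_{t+1}\|^2+\|P_{t+1}-P_t\|^2\le\|P_t\|^2+K/t.\tag{19}
$$
Summing (19) with the decreasing weights $t^{-1/2}$ shows that $\sum_tt^{-1/2}\|P_{t+1}-P_t\|^2<\infty$. By the Cauchy–Schwarz inequality, the sequence
$$q_t=\|P_{t+1}-P_t\|/t+t^{-2}$$
is summable. Note that $\|p_{t+1}-p_t\|\le Kq_t$.

*3) Descent.* Since $x_{t+2}-x_{t+1}=d_t+p_{t+1}-p_t$, inequality (5) gives
$$
\begin{aligned}
f(x_{t+2})+g(z_{t+1})-f(x_{t+1})-g(z_t)&\le-\langle P_t,d_t\rangle+Kq_t\\
&=-\|P_t\|^2/\rho_t+\langle p_t,y_{t+1}-y_t\rangle+Kq_t .
\end{aligned}
$$
The bounded sequence $\Phi_t=f(x_{t+1})+g(z_t)-\langle y_t,p_t\rangle$ therefore satisfies
$$\Phi_{t+1}\le\Phi_t-\|P_t\|^2/\rho_t+Kq_t.$$
Hence $\sum_t\|P_t\|^2/t<\infty$.

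Suppose that $\|P_t\|^2\ge2\eta>0$ for infinitely many $t$. By (19), for each such large $t$ we have $\|P_k\|^2\ge\eta$ on an interval $(1-\kappa)t\le k\le t$, with $\kappa$ independent of $t$. This contradicts the convergence of the series, so $P_t\to0$.

The conclusion follows by passing to the limit in $-(y_t+P_t)\in\partial f(x_{t+1})$ and $y_t\in\partial g(z_t)$, using $p_t\to0$ and $r_t\to0$. ∎

## IV. Sharpness of the Linear Penalty Schedule

A penalty that grows too quickly stops the iterates early. A penalty that grows too slowly can let the multipliers drive them around indefinitely.

**Proposition 3.** *Let $a>0$ with $a\ne1$. There are a problem satisfying Assumptions 1 and 2 with $C^2$ objectives, an integer $T$, and an initialization with the following property. Algorithm 1 with $\theta\equiv1$ and $\rho(t)=(t+T+1)^a$ has uniquely determined iterates, and:*

*i) if $a>1$, the primal iterates converge to a point that is not stationary;*

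*ii) if $a<1$, the limit points of $z(t)$ fill a circle.*

*The data are globally subanalytic when $a$ is rational.*

*Proof.* i) Let $M>\sum_t1/\rho(t)$. Take $\mathcal X=\mathcal Z=[-M,M]$, $f(x)=x$, $g=0$ and the constraint $x=z$. Starting from $z(0)=y(0)=0$, we get $y(t)=0$ and
$$x(t+1)=z(t+1)=z(t)-1/\rho(t).$$
The limit is larger than $-M$, which is the only stationary point.

ii) We prescribe an orbit in $\mathbb C\times\mathbb R\times\mathbb C\times\mathbb R\cong\mathbb R^6$ and build the problem around it.

*1) Auxiliary functions.* Put
$$\delta=\frac{1-a}4,\qquad b=\frac{1+a-\delta}2 .$$
Then $a<b<1$ and $b-1+\delta=a-b$. For large real $\tau$, define
$$
R(\tau)=\tau^a\Big(1+\frac i\tau\Big),\qquad
Q(\tau)=\frac{\overline{R(\tau)}R(\tau-1)}{\tau^{2a}}=\Big(1-\frac1\tau\Big)^a\Big(1+\frac{1+i}{\tau(\tau-1)}\Big).
$$
The function $\tau(1-Q(\tau))$ is analytic in $1/\tau$ and tends to $a$. Its imaginary part is $-1/\tau+O(\tau^{-2})$. Hence
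$$
\omega(\tau):=\arg(1-Q(\tau))=-\frac1{a\tau}+O(\tau^{-2})\tag{20}
$$
is analytic in $1/\tau$. Define further
$$
s(\tau)=\tau^{-\delta},\qquad h(\tau)=\frac{\tau^b-(\tau-1)^b}{\tau^a},
$$
$$
H(\tau)=\frac{R(\tau)-R(\tau-1)e^{-i\omega(\tau)}}{\tau^a},\qquad G(\tau)=1-\tau^a\big(1-e^{-i\omega(\tau)}\big).
$$

The function $H$ is analytic in $1/\tau$ and vanishes at infinity. The function $\tau^{b+\delta}h$ is analytic in $1/\tau$ and tends to $b$. Let a dot denote differentiation with respect to $s=\tau^{-\delta}$, and put $m_0=b(1+b/\delta)$. Then
$$
\begin{gathered}
G=1+O(\tau^{a-1}),\quad H=O(\tau^{-1}),\quad \dot H=O(\tau^{\delta-1}),\quad \ddot H=O(\tau^{2\delta-1}),\\
\dot h=m_0\tau^{-b}\big(1+O(1/\tau)\big),\qquad \ddot h=\frac{m_0b}\delta\,\tau^{\delta-b}\big(1+O(1/\tau)\big).
\end{gathered}\tag{21}
$$
Finally, set
$$
m(\tau)=\tau^b\dot h(\tau)+\operatorname{Re}\big(\overline{R(\tau)}\dot H(\tau)\big)=m_0+O(\tau^{-3\delta}).\tag{22}
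$$
None of these functions depends on $T$, which will be a sufficiently large integer.

*2) The problem.* For $\tau\ge T$ and $\zeta\in\mathbb C$ with $|\zeta|=1$, let
$$X(\tau,\zeta)=\big(\zeta,\ s(\tau),\ H(\tau)\zeta,\ h(\tau)\big).$$
Let $\mathcal X$ be the closed convex hull of these points, and let
$$\mathcal Z=\{(\xi,s,0,0):|\xi|\le2,\ |s|\le2\}.$$
The constraint is $x=z$. It is feasible, because both sets contain $(\zeta,0,0,0)$ for $|\zeta|=1$. Take
$$f(\xi,s,\eta,h)=-\tfrac12|\xi|^2+\psi(s),\qquad g=0,$$
where $\psi$ is defined on $[0,T^{-\delta}]$ by $\psi(0)=0$ and
$$
\psi'(s(\tau))=-m(\tau)-\tau^a\big(s(\tau)-s(\tau-1)\big).\tag{23}
$$

The right side of (23) has the form
$$A_0(s^{1/\delta})+s^3A_1(s^{1/\delta})+s^5A_2(s^{1/\delta}),$$
where the $A_j$ are real analytic near zero and $1/\delta>4$. Thus $\psi$ is $C^2$, with $\psi''$ bounded independently of $T$. Termwise integration expresses $\psi$ through powers of $s$ and analytic functions of $s^{1/\delta}$. We extend $\psi$ to $\mathbb R$ by its second order Taylor polynomials at the two endpoints.

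Convex hulls preserve definability by Carathéodory's theorem, and so do closures. All the data are therefore definable from restricted analytic functions and real powers. The powers are rational when $a$ is. For large $T$ both subproblems are strongly convex, so their first order conditions determine the iterates.

*3) The orbit.* Index the iterations by the integers $\tau=t+T$. The step from $\tau-1$ to $\tau$ then uses the penalty $\tau^a$. Put $\zeta_T=1$ and $\zeta_\tau=e^{i\omega(\tau)}\zeta_{\tau-1}$. We claim that
$$
x_\tau=X(\tau,\zeta_\tau),\qquad z_\tau=(\zeta_\tau,s(\tau),0,0),\qquad y_\tau=(0,0,R(\tau)\zeta_\tau,\tau^b)
$$
is a run of the algorithm.

The definitions of $H$ and $h$ give $y_\tau=y_{\tau-1}+\tau^a(x_\tau-z_\tau)$, which is the $y$-update. The projection of $x_\tau+y_{\tau-1}/\tau^a$ onto $\mathcal Z$ is $z_\tau$, which is the $z$-update. For the $x$-update, (23) gives
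$$
n:=-\nabla f(x_\tau)-y_{\tau-1}-\tau^a(x_\tau-z_{\tau-1})=\big(G(\tau)\zeta_\tau,\ m(\tau),\ -R(\tau)\zeta_\tau,\ -\tau^b\big).
$$
It remains to show that $n\in N_{\mathcal X}(x_\tau)$.

*4) The normal cone condition.* Fix $\tau>T$. For $\tau'\ge T$, define
$$
\Gamma(\tau')=\overline{G(\tau)}-\overline{R(\tau)}H(\tau'),\qquad
\Xi(\tau')=|\Gamma(\tau')|+m(\tau)s(\tau')-\tau^bh(\tau').
$$
For $|\zeta|=1$ we have
$$
\langle n,X(\tau',\zeta)\rangle=\operatorname{Re}\big(\overline{\zeta_\tau}\,\zeta\,\Gamma(\tau')\big)+m(\tau)s(\tau')-\tau^bh(\tau')\le\Xi(\tau').
$$
By the choice of $\omega$,
$$\operatorname{Im}\Gamma(\tau)=\tau^a\operatorname{Im}\big((Q(\tau)-1)e^{-i\omega(\tau)}\big)=0.$$
Also $\Gamma(\tau)=1+O(\tau^{a-1})$, so $\Gamma(\tau)>0$. Hence $\langle n,x_\tau\rangle=\Xi(\tau)$, and it suffices to show that $\Xi$ is maximal at $\tau'=\tau$.

We regard $\Xi$ as a function of $s(\tau')$. By (22), its derivative vanishes at $\tau'=\tau$. We consider two ranges of $\tau'$.

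First let $\tau'\ge\max\{T,\tau/2\}$. By (21), $|\Gamma(\tau')-1|\le1/2$ when $T$ is large. The second derivative of $|\Gamma|$ is then at most
$$|\ddot\Gamma|+|\dot\Gamma|^2/|\Gamma|\le K\tau^a(\tau')^{2\delta-1}.$$
Using $b-1+\delta=a-b<0$, we get for large $T$
$$
\ddot\Xi(\tau')\le\tau^b(\tau')^{\delta-b}\big[K(\tau\tau')^{a-b}-\kappa\big]<0 .
$$
So $\Xi$ is concave in $s$ on this range, and its maximum there is at $\tau'=\tau$.

Next let $T\le\tau'\le\tau/2$. The function $\Xi$ is Lipschitz in $s$ on this range. By (21) and (22), almost everywhere,
$$
\dot\Xi(\tau')\le m_0+KT^{-3\delta}-\Big(\frac\tau{\tau'}\Big)^b\Big[m_0-\frac KT-K(\tau\tau')^{a-b}\Big].
$$
Since $(\tau/\tau')^b\ge2^b>1$, this is negative for large $T$. On this range $s(\tau')\ge s(\tau/2)$, so $\Xi(\tau')\le\Xi(\tau/2)\le\Xi(\tau)$.

This proves $n\in N_{\mathcal X}(x_\tau)$, and with it the claim in part 3.

*5) Limit points.* By (20), the angles $\omega(\tau)$ tend to zero and their sum diverges. Since $s(\tau)\to0$, the limit points of $z_\tau$ are exactly the points $(\zeta,0,0,0)$ with $|\zeta|=1$. ∎

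**Remark 2.** In this construction $\|y(t)\|/\rho(t)$ grows like $t^{b-a}$, which is the behavior that Lemma 3 excludes. On the same problem, a linearly growing penalty makes the primal iterates converge from every initialization, by Proposition 1.

## V. Application: Cooperative Localization

The sensor localization problem of [1, Section V] has the form
$$
\text{minimize}\ \sum_nf_n(x_n)\qquad\text{subject to}\quad x_n=E_nz\ \text{ for all }n .
$$
Each $f_n$ is a polynomial of degree four, and the matrix $E_n$ selects the positions of which node $n$ keeps a copy. The data are semialgebraic and $A=I$. The matrix $B$ has full column rank because every position has at least one copy.

Proposition 1 and Remark 1 therefore apply to the two settings ADPM and ADPM-y, which were run in [1] with $\rho(t)=t$. Whenever the position estimates and their local copies stay bounded, they converge to a single consistent configuration. That configuration satisfies the FON conditions, since the constraints are linear. If the positions and their copies are restricted to a known bounded rectangle, convergence to a FON point of the restricted problem holds from every initialization.

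## VI. Conclusions

For tame problems with compact convex constraints, a linearly growing penalty makes the primal iterates of alternating direction Lagrangian methods converge to a stationary point. This holds with full, damped or no multiplier updates, and it requires neither a constraint qualification nor a bound on the multipliers. No other positive power of the iteration counter gives the same guarantee. With Lipschitz gradients and a relative interior condition, the full multiplier step also recovers Lagrange multipliers. The guarantees are asymptotic, and no improvement in iteration complexity is claimed.
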